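# When Does Finite Memory Suffice to Minimize Maximum Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker repeatedly chooses between two actions with unknown payoff distributions on $[0,1]$ and discounts by $\delta$. We show that a rule with finite memory can attain minimax regret if and only if $\delta\le g=(\sqrt5-1)/2$. The same condition is necessary and sufficient for a symmetric two point prior to be a worst case prior. This settles the alternative left open by Schlag (2003).

For $\delta\le g$ four rounds of memory suffice. For every $\delta>g$ the best rule with $n$ rounds of memory exceeds minimax regret by $e^{-\Theta(n)}$. Just above the threshold we give an explicit rule and prior that determine minimax regret up to $O((\delta-g)^4)$.

JEL classification: D81, D83.

Keywords: minimax regret, two-armed bandit, finite memory, automaton, worst case prior.

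## 1 Introduction

Someone who learns from experience without a prior needs a criterion for selecting a rule, and he needs the selected rule to be simple enough to follow. Minimax regret supplies the criterion. This paper determines, for a choice between two actions, when it can be met with a bounded record of the past.

The environment is the discounted two-armed bandit with payoffs in $[0,1]$. Schlag (2003) characterizes minimax regret rules as equilibrium strategies in a game against nature, whose own equilibrium strategies are called worst case priors. His explicit solutions rest on the prior $Q_0$ under which one action always pays 1 and the other always pays 0. They end at the discount factor $g\approx0.618$. For $\delta>g$ he arrives at an alternative: either no rule with finite memory attains minimax regret, or no symmetric worst case prior is supported on two decision problems. He leaves open which of these holds and does not determine the value of minimax regret in this range.

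We prove that both hold for every $\delta>g$. The impossibility of finite memory covers rules that randomize and know the round number. It also covers stochastic automata, which can retain an observation forever. Moreover it is quantitative: the least additional regret caused by remembering only $n$ rounds lies between two exponentials in $n$.

The difficulty is that the worst case prior is unknown when $\delta>g$, while some priors do admit an optimal rule with finite memory. We show that under a worst case prior it is possible first to accumulate arbitrarily strong evidence for one action and then to overturn it. A rule with finite memory must give in either too early or too late.

We also compute minimax regret just above $g$, with an error of fourth order. To this accuracy nature mixes two kinds of problems. In one the better action sometimes fails, and in the other the worse action sometimes succeeds.

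The threshold itself needs a new argument. Schlag (2003, Proposition 9) asserts that a particular rule with two rounds of memory attains the value $(1-\delta)/2$ for all $\delta\le g$. This is not correct at the top of the range: at $\delta=0.618$ and success probabilities $(0.9,0)$, his formula for its regret gives $0.1913\ldots>0.191$. We present a rule with four rounds of memory that works for all $\delta\le g$. At $\delta=g$ no stationary rule with three rounds does.

The game against nature for Bernoulli bandits goes back to Fabius and van Zwet (1970) and Berry and Fristedt (1985). Optimal behavior under two point priors is due to Feldman (1962) and, with discounting, to Kakigi (1983). Bather (1983) and Kobzar and Kohn (2022) evaluate regret over long horizons when the success probabilities sum to one. Memory constraints are studied by Robbins (1956), Isbell (1959), Cover and Hellman (1970) and Liu and Halpern (2020). These papers concern long run average payoffs, where the limitations of finite automata are well known. Such limitations do not decide the discounted minimax question, as the range $\delta\le g$ shows. Börgers and Morales (2004) find optimal small automata in a discounted example.

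Section 2 sets up the model. Section 3 derives bounds on minimax regret and states the main result, which is proved in Section 4. Section 5 concludes.

## 2 Decision Problems, Rules and Memory

There are two actions $a$ and $b$, and rounds are numbered $0,1,2,\ldots$. A *decision problem* assigns to each action $c$ a payoff distribution on $[0,1]$ with mean $\pi_c$. Payoffs are drawn independently. A *rule* $\phi$ chooses an action $c_n$ in round $n$, possibly at random, given the earlier actions and payoffs. For $\delta\in(0,1)$ its *regret* is
$$L_\phi=(1-\delta)\,E\sum_{n\ge0}\delta^n\big(\max\{\pi_a,\pi_b\}-\pi_{c_n}\big).$$
Let $V=V(\delta)$ be the minimum over rules of the supremum of regret over decision problems. A rule that achieves $V$ *attains minimax regret*.

In the *Bernoulli problem* $(w,v)$ the actions $a$ and $b$ pay 1 (a success) with probabilities $w$ and $v$, and otherwise pay 0 (a failure). Throughout,
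$$\varepsilon=1-w,\qquad g=\tfrac12(\sqrt5-1),\qquad g+g^2=1.$$
A rule or prior is *symmetric* if it is invariant under exchanging the actions. A rule is *Bayesian optimal* under a prior if it minimizes expected regret. A *worst case prior* maximizes this minimum. For $v<w$, the prior $Q(v,w)$ puts equal mass on $(w,v)$ and $(v,w)$, and $Q_0=Q(0,1)$.

We use the following facts from Berry and Fristedt (1985) and Schlag (2003, Section 3.2 and Proposition 1), and no other results from these sources.

* Replacing each payoff $x$ by an independent Bernoulli draw with mean $x$ extends a rule for Bernoulli problems to all problems without changing its maximal regret.
* There exist a symmetric rule that attains minimax regret and a symmetric worst case prior on Bernoulli problems, and $V>0$.
* Every rule that attains minimax regret is Bayesian optimal under every worst case prior, and its regret equals $V$ almost surely under that prior.

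We may therefore consider only Bernoulli problems. Note that $|w-v|\ge V$ almost surely under a worst case prior.

A *history* $H$ lists actions and outcomes for $|H|$ rounds. Its probability is the product of two factors. One is the likelihood $\ell_H(w,v)$ of its outcomes. The other is its *weight*, the product of the conditional probabilities with which the rule takes the listed actions.

A rule has *$n$ round memory* if its choice probabilities depend only on the last $n$ rounds and the round number. It is *stationary* if the round number is irrelevant from round $n$ on. An *automaton* has finitely many states, each labelled with an action. Its initial state is random, and it moves at random given the current state and outcome. As for Schlag's two round rule, what is remembered of a payoff in $(0,1)$ is the Bernoulli draw that replaces it. Our impossibility results place no restriction on how such payoffs are treated.

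Choosing the worse action is a *mistake*. For $w>v$ let $N_\phi(w,v)$ be the expected discounted number of mistakes, summed over the problems $(w,v)$ and $(v,w)$. Put
$$R_\phi(w,v)=(w-v)N_\phi(w,v),\qquad R^*=\frac{2V}{1-\delta}.$$
For a symmetric rule $L_\phi=\frac12(1-\delta)R_\phi$, and $N_\phi$ is the sum of the two expectations conditional on starting with the better and with the worse action. Each $N_\phi$ is nondecreasing in $\delta$, hence so is $R^*$. Considering round 0 under $Q_0$ shows that $R^*\ge1$.

## 3 Bounds and a Characterization

### 3.1 Two Point Priors

The first lemma is the theorem of Feldman (1962); see Kakigi (1983) for discounting. We need its "only if" part, so we recall the proof by Feldman's interchange argument.

**Lemma 1** *Let $0\le v<w\le1$. After a history of positive probability under $Q(v,w)$, a continuation is Bayesian optimal if and only if it almost surely always chooses an action whose posterior probability of being best is at least $1/2$.*

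**Proof.** Put masses $x$ and $y$ on $a$ and $b$ being best. Let $W^n(x,y)$ be the least weighted discounted number of mistakes in $n$ rounds, and let $W^n_c$ be this minimum when the first action is $c$. Define
$$T_aF(x,y)=F(xw,yv)+F(x(1-w),y(1-v)),$$
and define $T_b$ by exchanging $v$ and $w$. These operators commute and preserve linear functions. We have $W_a^{n+1}=y+\delta T_aW^n$ and $W_b^{n+1}=x+\delta T_bW^n$. With $D^n=W^n_b-W^n_a$ we also have $W^n=W_b^n-(D^n)^+=W_a^n-(D^n)^-$. Substitution gives
$$D^{n+1}=(1-\delta)(x-y)+\delta T_a(D^n)^+-\delta T_b(D^n)^-,\qquad D^1=x-y.$$
By induction $D^n-(1-\delta)(x-y)$ is nondecreasing in $x$. So the limit of $D^n$ is strictly increasing in $x$, and by symmetry it vanishes at $x=y$. The optimality principle for discounted problems completes the proof. ■

The *lock-in rule* starts with a fair coin toss, alternates until the first success, and keeps the successful action forever. Let $M(v)=1+\delta v/(1-\delta)$. Summing over pairs of rounds shows that $N(w,v)$ for this rule equals
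$$A(w,v)=M(v)\,\frac{1+\delta\varepsilon}{1-\delta^2\varepsilon(1-v)}.$$
By Lemma 1 the rule is Bayesian optimal under $Q(0,w)$. Since
$$wA(w,0)=1+\frac{\varepsilon(\delta w+\delta^2-1)}{1-\delta^2\varepsilon},\tag{1}$$
it follows that $R^*>1$ when $\delta>g$. Any rule can be modified to lock in at its first success. Hence, for any rule, the mistakes made before the first success contribute at least $A(w,0)$ to $N(w,0)$.

### 3.2 An Upper Bound

A *spell rule* starts with a fair coin toss and then uses the two actions in alternating spells. Each spell is ended by the same stopping time $\sigma\ge1$, applied to the outcomes of that spell. Write $E_t$ for expectation when the action in use succeeds with probability $t$, and let $k(t)=E_t\delta^\sigma$. A geometric series gives
$$N(w,v)=\frac{(1-k(v))(1+k(w))}{(1-\delta)(1-k(v)k(w))}.\tag{2}$$

The *counting rule* $\kappa$ ends a spell when its failures outnumber its successes. It is a version of Feldman's rule for $v+w=1$. For this rule $k$ is the first passage transform
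$$h(t)=\frac{2\delta(1-t)}{1+\sqrt{1-4\delta^2t(1-t)}},\qquad h=\delta(1-t)+\delta th^2.\tag{3}$$
Put $\omega=(1-h)/(1+h)$ and $\omega_0=(1-\delta)/(1+\delta)$. Solving (3) for $t$ gives
$$t=\frac12+\frac{1+\delta}{4\delta}\Big(\omega-\frac{\omega_0}{\omega}\Big).$$
Thus $\omega(t)$ increases from $\omega_0$ to 1, and $v+w=1$ if and only if $\omega(v)\omega(w)=\omega_0$. With $z=\omega(w)$ and $\rho=\omega(v)/\omega(w)$, formula (2) becomes
$$L_\kappa(w,v)=(w-v)\frac{\rho}{1+\rho}=\frac{1+\delta}{4\delta}\,\frac{1-\rho}{1+\rho}\Big(\rho z+\frac{\omega_0}{z}\Big).\tag{4}$$

**Lemma 2** *(i) If $0<v<w<1$ then $L_\kappa(w,v)<L_\kappa(t_0,0)=L_\kappa(1,t_1)$ for some $t_0,t_1\in(0,1)$.*

*(ii) $L_\kappa\le U(\delta):=(\sqrt{1+\delta}-\sqrt\delta)^2/(2\delta)$. At $\delta=g$ this says $R_\kappa(w,v)\le1$, and equality holds only at $(1,0)$.*

*(iii) If $\delta>g$ then every rule that attains minimax regret gives positive weight to some history in which both actions have succeeded.*

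**Proof.** For fixed $\rho$, the last factor in (4) is strictly convex in $z\in[\omega_0/\rho,1]$ and equals $\rho+\omega_0$ at both ends. The ends correspond to $v=0$ and $w=1$. This proves (i) and gives
$$4\delta L_\kappa\le2+4\delta-(1+\delta)(1+\rho)-\frac{4\delta}{1+\rho}\le2+4\delta-4\sqrt{\delta(1+\delta)}.$$
At $\delta=g$ equality requires $\rho=2g-1=\omega_0$, which proves (ii).

Suppose a rule never switches after a success. It starts with some action, say $b$, with probability at least $1/2$. Its regret in $(1,v)$ is then at least $\frac12(1-v)(1-\delta+\delta v)$, which equals $1/(8\delta)$ at $v=1-1/(2\delta)$. For $\delta>g$ we have $U(\delta)<g^3/(2\delta)<1/(8\delta)$. So a rule that attains minimax regret gives positive weight to a switch after a success, and (iii) follows. ■

### 3.3 A Lower Bound

For a symmetric rule let $\sigma\in\{1,2,\ldots,\infty\}$ be the number of rounds before the first switch, and define
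$$e(t)=E_t[\delta^\sigma;\text{ the first outcome is a success}].$$
The discounted time spent on the initial action before switching is $\tau(t)=E_t\sum_{n<\sigma}\delta^n$. It satisfies $\tau(t)\ge M(t)-e(t)/(1-\delta)$, with equality if the rule switches after an initial failure.

**Lemma 3** *For $0<q<1/2$ and $p=1-q$ put*
$$\chi=(1-\delta)\frac{1-h(p)}{1-h(q)},\qquad B(q)=\frac{p}{1+\chi}\Big(\frac{1+\delta q}{1-\delta^2q}+1-\delta q\Big).$$
*Every symmetric rule satisfies*
$$R_\phi(p,0)+\chi R_\phi(1,q)\ge(1+\chi)B(q).\tag{5}$$
*Hence $R^*\ge B(q)$. In particular $R^*>1.13$ when $\delta\ge4/5$.*

**Proof.** Write $h=h(q)$, $r=q/p$ and $\Lambda=\chi/(1-\delta)$. Then $h(p)=rh$, $\Lambda>1$ and $\Lambda(1-h)=1-rh$. We have $N_\phi(p,0)\ge A(p,0)+e(p)$ and $N_\phi(1,q)\ge\tau(q)$. Therefore
$$N_\phi(p,0)+\chi N_\phi(1,q)\ge A(p,0)+\Lambda(1-\delta p)-\big(\Lambda e(q)-e(p)\big).$$
Let $S_n$ be successes minus failures in the first $n$ trials of the initial action. A change of measure gives
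$$\Lambda e(q)-e(p)=E_q[\delta^\sigma(\Lambda-r^{-S_\sigma});S_1=1].$$
The convex function $j\mapsto r^{-j}+(\Lambda-1)h^j-\Lambda$ vanishes at $0$ and $-1$, so it is nonnegative at all integers. By (3), $\delta^nh^{S_n}$ is a nonnegative martingale under $E_q$. Optional stopping gives $\Lambda e(q)-e(p)\le(\Lambda-1)\delta qh$. Finally $h(1-\delta qh)=\delta p$, so
$$\Lambda(1-\delta p)-(\Lambda-1)\delta qh=\Lambda(1-h)(1-\delta qh)+\delta qh=1-\delta q.$$
This proves (5). At $\delta=4/5$ and $q=2/5$ we get $\chi=0.2968\ldots$ and $B=1.135\ldots$, and $R^*$ is nondecreasing in $\delta$. ■

The optional stopping step is an equality if, after an initial success, the rule switches only when $S_n\in\{0,-1\}$ and always switches when $S_n=-1$.

### 3.4 The Result

**Proposition 4** *The following statements are equivalent.*

*(a) $\delta\le g$.*

*(b) A rule with $n$ round memory attains minimax regret for some $n$.*

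*(c) An automaton attains minimax regret.*

*(d) A stationary rule with four round memory attains minimax regret.*

*(e) Some $Q(v,w)$ is a worst case prior.*

*For each $\delta>g$, the least maximal regret among rules with $n$ round memory is $V+e^{-\Theta(n)}$. As $\delta\downarrow g$, with $\eta=\delta^2+\delta-1$,*
$$V=\frac{1-\delta}{2}\,B(\eta/g)+O(\eta^4)=\frac{1-\delta}{2}+\frac{5g}{4}(\delta-g)^2+O\big((\delta-g)^3\big).$$

This combines Propositions 7 to 10 below.

## 4 Memory and Worst Case Priors

### 4.1 Necessary Conditions

Throughout Section 4.1 we fix $\delta>g$ and a symmetric worst case prior $Q$.

#### 4.1.1 Priors on the boundary

Suppose $Q$ gives no mass to the open square $(0,1)^2$. Then it has the form
$$Q=\alpha Q_0+\int Q(0,w)\,d\mu(w)+\int Q(v,1)\,d\nu(v)$$
with $\alpha\ge0$ and measures $\mu,\nu$ on $(0,1)$. Under such a prior two observations can identify the best action, so this is the case most favorable to finite memory. The next lemma shows that the success rate of the initial action nevertheless remains informative.

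**Lemma 5** *Suppose $Q((0,1)^2)=0$. Then $\mu$ and $\nu$ are both nonzero. There is $\theta\in(0,1)$ such that $\nu$ is concentrated on $(0,\theta)$ and $\mu$ on $(\theta,1)$. No rule that attains minimax regret switches during an initial run of successes.*

**Proof.** *Step 1: behavior forced by $Q$.* The rule that switches at its first failure and never again has $R(1,v)=(1-v)/(1-\delta v)\le1<R^*$. Hence $\mu\ne0$. So every history in which exactly one action has succeeded has positive likelihood under $Q$. If $\nu=0$ then each such history identifies the best action, and a Bayesian optimal rule never switches after a success. This contradicts Lemma 2(iii), so $\nu\ne0$.

Every Bayesian optimal rule has the following three properties.

(A) Once one action has succeeded and the other has failed, the former is certainly best. The rule keeps it along all histories of positive probability under $Q$.

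(B) After an initial failure the rule chooses a least tried action until the first success and then keeps the successful action. Indeed, by Lemma 1 this continuation is optimal against all components of $Q$ at once. So an optimal continuation must be optimal against $\mu$-almost every $Q(0,w)$, and Lemma 1 applies again.

(C) The rule does not switch during an initial run of successes. To see this, consider the following continuation: wait for the first failure, try the other action once, keep it if it succeeds, and otherwise return for good. This is optimal against $Q_0$ and each $Q(v,1)$. Against each $Q(0,w)$ it makes a single, later mistake, so it is strictly better than switching now.

Now let $\phi$ be a symmetric rule that attains minimax regret. By (C), $e(t)\le\delta^2t$. By (A), (B) and (C),
$$N_\phi(1,v)=\tau(v)\le M(v),\qquad N_\phi(w,0)=A(w,0)+e(w),\tag{6}$$
$$N_\phi(w,v)\ge A(w,v)+e(w)-\frac{1-\delta\varepsilon}{1-\delta}\,\delta^2v.\tag{7}$$
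To obtain (7), compare $\phi$ with the lock-in rule. After an initial failure they contribute equally, because symmetry splits ties evenly. After an initial success of the better action, $\phi$ makes a mistake in round $\sigma$. After an initial success of the worse action, it tries the better one in round $\sigma$. With probability $\varepsilon$ this trial fails and by (A) it returns forever. So it saves at most $e(v)(1-\delta\varepsilon)/(1-\delta)$.

The prior $Q$ is concentrated on maximizers of $R_\phi$. It thus suffices to find $\theta$ such that no $(1,v)$ with $\theta\le v<1$ and no $(w,0)$ with $0<w\le\theta$ is a maximizer.

*Step 2: $\delta<4/5$.* Take $\theta=1/2$. Let $G$ be the linear interpolation of $2^{-x}$ between the integers. It is convex, $G(x)\ge1-x$, and $G(x+1)=G(x)/2$. So $(4/5)^nG(X_n)$ is a supermartingale for every random walk $X_n$ with mean zero steps in $[-1,1]$. Let $s_n$ and $f_n$ count successes and failures in the first $n$ trials of the initial action.

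For $1/2\le v<1$, the process $X_n=s_n(1-v)/v-f_n$ is such a walk. Differentiating likelihoods term by term and using optional stopping,
$$\frac{d}{dv}\big[(1-v)\tau(v)\big]=E_v\sum_{n<\sigma}\delta^n(X_n-1)=\frac{E_v[\delta^\sigma(1-X_\sigma)]-1}{1-\delta}\le\frac{5\delta/4-1}{1-\delta}<0.$$
The weak inequality uses $\sigma\ge1$. So $(1,v)$ is not a maximizer.

For $0<w\le1/2$ use the walk $Y_n=s_n-f_nw/(1-w)$. Since $-(1+y)\le G(y+2)=G(y)/4$,
$$\frac{d}{dw}\big[we(w)\big]=E_w[\delta^\sigma(1+Y_\sigma);Y_1=1]\ge-\frac{\delta w}{8}>-0.05.$$
On the other hand $A(w,0)\ge1+\delta/2>1.3$, so
$$\frac{d}{dw}\big[wA(w,0)\big]=\frac{(1-\delta^2)A(w,0)-\delta w}{1-\delta^2\varepsilon}>0.36\cdot1.3-0.4>0.05.$$
By (6), $(w,0)$ is not a maximizer.

*Step 3: $\delta\ge4/5$.* Take $\theta=(2\delta-1)/\delta$. For $v\ge\theta$ we have $R_\phi(1,v)\le(1-v)M(v)\le1<R^*$.

Let $0<w\le\theta$ and put $t=\delta w$, so that $we(w)\le t^2$. If $t\le1-\delta^2$ then (1), (6) and Lemma 3 give $R_\phi(w,0)\le1+0.36^2<1.13<R^*$.

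It remains to treat $1-\delta^2\le t\le2\delta-1$, where $wA(w,0)\ge1$. Put
$$Z=1-\delta^2+\delta t,\qquad K=\frac{t(1-\delta+t)}{(1-\delta)Z}.$$
We claim that on this interval
$$K(1-tZ)>1+t^2.\tag{8}$$
The functions $t$, $(1-\delta+t)/Z$ and $1-tZ$ are positive and concave in $t$, so the logarithm of the left side is concave. The logarithm of the right side is convex on $[0,1]$. It is therefore enough to check the endpoints.

At $t=1-\delta^2$ the difference of the two sides is $1/(1+\delta)-(3+\delta)t^2$. This is positive because $(1+\delta)^3(3+\delta)(1-\delta)^2$ decreases on $[4/5,1]$ from a value below $0.89$. At $t=2\delta-1\ge3/5$ the left side is
$$\frac{\delta\,t(2+\delta t)}{1-\delta+\delta^2}\ge\frac{20}{21}\Big(2t+\frac45t^2\Big).$$
This exceeds $1+t^2$ because $40t-5t^2>21$ on $[3/5,1]$. So (8) holds, and in particular $K>1$.

Multiply the right side of (7) by $w-v$. The result is a lower bound for $R_\phi(w,v)$ that is exact at $v=0$. Its derivative in $v$ at $v=0$ is
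$$K\big(A(w,0)-\delta Z\big)-A(w,0)-e(w)\ \ge\ \frac{K(1-tZ)-1-t^2}{w}>0.$$
So $(w,0)$ is not a maximizer. ■

#### 4.1.2 Finite memory

A success of $a$ or a failure of $b$ is said to *favor* $a$. The other two observations favor $b$. Let $m_c(H)$ be the integral of $\ell_H$ with respect to $Q$ over the problems in which $c$ is best, and put $\gamma=(1-\delta)V/2$. We distinguish two cases.

* *Case I: $Q((0,1)^2)>0$.* A history is *admissible for $c$* if it contains a success of $c$ and a failure of the other action.
* *Case II: $Q((0,1)^2)=0$.* A history is *admissible*, for both actions, if it begins with a success and contains no switch.

**Lemma 6** *There are $\zeta\in(0,1)$ and an integer $J\ge1$ with the following property. Let $H$ be admissible for $c$, with $i$ observations favoring $c$ and $j$ favoring the other action $c'$. If $i\ge J(j+1)$ then $m_{c'}(H)\le\gamma m_c(H)$ and $m_c(H)\ge\zeta^{|H|}$.*

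**Proof.** In Case I let $c=a$. The likelihood of $H$ vanishes when $w=0$ or $v=1$. By symmetry,
$$m_b(H)=\int_{0<v<w<1}\ell_H(v,w)\,dQ(w,v).$$
Partition $\{0<v<w<1,\ w-v\ge V\}$ into finitely many cells of diameter at most $V/2$, and discard those of mass zero. In each remaining cell choose a compact subset of positive mass. On these subsets both coordinates lie in $[\zeta_0,1-\zeta_0]$ for some $\zeta_0>0$.

If $(w,v)$ is in a cell and $(w',v')$ is in its compact subset, then $v\le(1-V/2)w'$ and $1-w\le(1-V/2)(1-v')$. Hence
$$\ell_H(v,w)\le(1-V/2)^i\zeta_0^{-j}\,\ell_H(w',v').$$
Integration gives $m_b\le C(1-V/2)^i\zeta_0^{-j}m_a$ and $m_a\ge\zeta_0^{|H|}/C$, with $C$ independent of $H$. The claim follows for $J$ large and $\zeta$ small.

In Case II suppose that $H$ uses action $a$, with $s\ge1$ successes and $f$ failures. Then
$$m_b=\tfrac12\int t^s(1-t)^f\,d\nu,\qquad m_a\ge\tfrac12\int t^s(1-t)^f\,d\mu,$$
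with equality if $f\ge1$. By Lemma 5, $m_b\le\theta^s$, and $m_a\le(1-\theta)^f$ when $f\ge1$. Restricting the integrals to compact subsets of $(\theta,1)$ and $(0,\theta)$ gives $\zeta_0>0$ such that
$$m_a\ge(\theta+\zeta_0)^s\zeta_0^{f+1},\qquad m_b\ge(1-\theta+\zeta_0)^f\zeta_0^{s+1}.$$
These bounds prove the claim for both $c=a$ and $c=b$. ■

Call $H$ *decisive for $c$* if it is admissible for $c$ and $i\ge J(j+1)$. Suppose that a rule $\phi$ gives weight $r$ to such a history followed by the choice of $c'$. On this event let it choose $c$ forever instead. This removes expected regret of at least $r\delta^{|H|}(1-\delta)Vm_c(H)$ and adds at most $r\delta^{|H|}m_{c'}(H)$. The modified rule still has expected regret at least $V$ under $Q$. Therefore
$$\sup L_\phi\ge V+\gamma r(\delta\zeta)^{|H|}.\tag{9}$$

**Proposition 7** *For each $\delta>g$ there is $C<\infty$ such that for all $n\ge1$:*

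*(i) every rule with $n$ round memory has maximal regret at least $V+e^{-Cn}$;*

*(ii) every automaton with $n$ states has maximal regret at least $V+(2n)^{-Cn}$;*

*(iii) some stationary rule with $n$ round memory has maximal regret at most $V+\delta^n$.*

**Proof.** For (iii), follow a rule that attains minimax regret for $n$ rounds and choose $a$ afterwards.

For (i) and (ii) we first find a history from which to start. In Case I an *opening* is a history containing a success of each action and at least one failure. In Case II it is a history consisting of $J$ successes of one action. By Lemmas 2(iii) and 5, every rule that attains minimax regret gives positive weight to some opening.

There are $\xi>0$ and an integer $T_0$ such that every rule with maximal regret below $V+\xi$ gives weight at least $\xi$ to some opening of length at most $T_0$. Otherwise take counterexamples for $\xi=1/k$ and $T_0=k$, and pass to a subsequence along which the weights of all histories converge. The limit weights define a rule. By discounting, regret converges in each Bernoulli problem, so this rule attains minimax regret. But it gives weight zero to all openings.

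Let $\phi$ be as in (i) or (ii). We may assume that its maximal regret is below $V+\xi$. Take an opening $H_0$ as above, and name the actions so that $H_0$ contains a failure of $b$ in Case I and uses $a$ in Case II.

Define a deterministic continuation $\hat\phi$ after $H_0$. In (i) it takes the more probable action of $\phi$. In (ii) it starts from the most probable state given $H_0$ and follows the most probable transitions. Ties are broken in a fixed way. Consider a history of length $T$ that extends $H_0$ according to $\hat\phi$, together with the next choice of $\hat\phi$. Its weight under $\phi$ is at least $\xi2^{-T-1}$ in (i) and at least $\xi n^{-T-1}$ in (ii). By (9) it suffices to find such a history, of length $O(n)$, that is decisive for one action while $\hat\phi$ chooses the other. Call this an *error*.

Let $H(i,j)$ be obtained by following $\hat\phi$ after $H_0$, first for $i$ rounds with outcomes that favor $a$ and then for $j$ rounds with outcomes that favor $b$. Put
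$$i_0=J(T_0+n+1),\qquad j_0=J(T_0+i_0+1).$$
Suppose there is no error at any $H(i,j)$ with $i\le i_0+j_0$ and $j\le j_0$. All these histories have length $O(n)$.

In Case II, induction on $i$ shows that each $H(i,0)$ consists only of successes of $a$. In both cases, for $i_0\le i\le i_0+j_0$, induction on $j=0,\ldots,n$ shows that $H(i,j)$ is decisive for $a$, so that $\hat\phi$ chooses $a$ there. In particular the last $n$ rounds of $H(i,n)$ are failures of $a$.

It follows that $\hat\phi$ chooses $a$ at $H(i_0,j)$ for all $j\le j_0$. In (i) this holds by induction on $j\ge n$, since $H(i_0,j)$ and $H(i_0+j-n,n)$ have the same length and the same last $n$ rounds. In (ii), two of the states at $H(i_0,0),\ldots,H(i_0,n)$ coincide. Further failures therefore keep the automaton in a cycle of states labelled $a$.

But $H(i_0,j_0)$ is admissible for $b$. At least $j_0$ of its observations favor $b$ and at most $T_0+i_0$ favor $a$. So it is decisive for $b$, and there is an error after all. ■

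#### 4.1.3 Two point priors

**Proposition 8** *If $\delta>g$ then no $Q(v,w)$ is a worst case prior. Hence every symmetric worst case prior on Bernoulli problems has at least four points in its support.*

**Proof.** Suppose $Q(v,w)$ is a worst case prior. By Lemma 5, $0<v<w<1$. Let $\phi$ be a symmetric rule that attains minimax regret. All histories have positive likelihood, so by Lemma 1 the rule always chooses an action with the largest index $\lambda s-f$. Here $s$ and $f$ count that action's successes and failures, and
$$\lambda=\frac{\log(w/v)}{\log((1-v)/(1-w))}.$$
Since $Q(v,w)$ is a worst case prior, Lemma 2(i) gives
$$V\le L_\kappa(w,v)<L_\kappa(t_0,0)=L_\kappa(1,t_1).\tag{10}$$

If $\lambda>1$ then $\phi$ keeps its initial action at least until failures outnumber successes. So $L_\phi(1,t_1)\ge L_\kappa(1,t_1)>V$, a contradiction.

Let $\lambda\le1$ and consider a problem $(t,0)$ with $0<t<1$. Write $h=h(t)$. Let $\sigma_j$ be the number of trials of $a$ until its failures exceed its successes by $j$. Thus $\sigma_0=0$ and $E\delta^{\sigma_j}=h^j$. The counting rule makes mistake number $j+1$ in round $j+\sigma_j$ or in round $j+\sigma_{j+1}$, according to its initial coin toss.

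After $\sigma_j$ trials the index of $a$ is $-j-(1-\lambda)s$. After at most $j$ trials the index of $b$ is at least $-j$. Consequently $\phi$ makes mistake number $j+1$

* by round $j+\sigma_{j+1}$ in all cases;
* by round $j+\sigma_j$ if $\lambda<1$ and $\sigma_j>j$;
* in round $2j$ with conditional probability $1/2$ if $\sigma_j=j$.

For the last item, note that the first $2j$ rounds are then failures, $j$ of each action, and use symmetry. If $\lambda<1$ we obtain $L_\phi(t_0,0)\ge L_\kappa(t_0,0)>V$, again a contradiction.

Finally let $\lambda=1$, which means $v+w=1$. With $Z=1-\delta^2(1-t)$, the first and third items give
$$N_\phi(t,0)\ge\frac{2h}{1-\delta h}+\frac{1-h}{Z},\qquad\text{whereas}\qquad N_\kappa(t,0)=\frac{1+h}{1-\delta h}.$$
Since $1-\delta h=Z-\delta^2th^2$ and $t\le Z$,
$$L_\phi(t,0)\ge\big(1-\delta^2\omega(t)h^2\big)L_\kappa(t,0).\tag{11}$$
On $[0,1]$ the function $y^2(1-y)/(1+y)$ has its maximum $g^5$ at $y=g$. Taking $y=\delta$ gives $\delta^2\omega_0\le g^5$. Taking $y=(1-\rho)/(1+\rho)$ shows that $\sqrt\rho\,(1-\rho)/(1+\rho)$ is largest at $\rho=g^3$.

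As $\delta>g$ we have $\omega_0<g^3$, so we can choose $t\in(0,1)$ with $\omega(t)=\omega_0/g^3$. The problem $(t,0)$ then has $\rho=g^3$. When $v+w=1$ the last factor in (4) is $2\sqrt{\rho\omega_0}$. Hence by (4) and (10),
$$V\le\frac{2\sqrt{g^3\omega_0}}{g^3+\omega_0}\,L_\kappa(t,0)=\sqrt{1-h^2}\;L_\kappa(t,0).$$
But $\delta^2\omega(t)\le g^2<1/2$, so (11) gives $L_\phi(t,0)>(1-h^2/2)L_\kappa(t,0)\ge V$, a contradiction. ■

### 4.2 Sufficient Conditions

#### 4.2.1 Four round memory

Let $\phi_4$ be the spell rule that ends a spell as soon as its sequence of outcomes equals $0$, equals $100$, or ends in $000$. It is a variation on the rules of Robbins (1956). It is stationary with four round memory, so it can also be run by an automaton.

**Proposition 9** *(i) If $\delta\le g$ then $V=(1-\delta)/2$, the rule $\phi_4$ attains minimax regret, and $Q_0$ is a worst case prior.*

*(ii) If $\delta=g$ then no stationary rule with three round memory attains minimax regret.*

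**Proof.** (i) Every rule has expected regret at least $(1-\delta)/2$ under $Q_0$. By monotonicity in $\delta$ it therefore suffices to show $R_{\phi_4}\le1$ at $\delta=g$. Put $x=gt$, $y=g(1-t)$ and
$$D=1-x(1+y+y^2)=g^2(1+y+y^2)+y^3.$$
The waiting time for three consecutive failures has transform $y^3/D$. A spell equals $0$ or $100$, or it begins with $11$ or $101$. So
$$k(t)=y+xy^2+\frac{x^2(1+y)y^3}{D},\qquad\tau(t)=\frac{1-k(t)}{1-g}=1+\frac{x(1+y)}{D}.$$
Since $D\ge x^2(1+y)$, we have $k(t)\le y/(1-y)=(1-t)/(g+t)$. Since $D-y(1+y)=(g-y)(g-y^2)\ge0$, we have $(1-t)\tau(t)\le1$. Writing $k=k(w)$, formula (2) now gives
$$\frac1{N(w,v)}=\frac{(1-k)/\tau(v)+g^2k}{1+k}\ \ge\ w-v+\frac{1-w-k(g+w)+2kv}{1+k}\ \ge\ w-v.$$

(ii) Suppose such a rule attains minimax regret, so that $R\le1$ everywhere. The problems $(1,0)$ and $(0,1)$ force it to start with a fair coin toss, to stay after an initial success, and to switch after an initial failure. By (1), mistakes before the first success contribute at least $1-g\varepsilon^2-O(\varepsilon^3)$ to $R(w,0)$.

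The rule must stay when the initial action has produced $10$. Otherwise later mistakes add a positive term of order $\varepsilon$ to $R(w,0)$. It must then switch when the initial action has produced $100$. Otherwise $N(1,v)\ge1+(g+g^2+\zeta_1)v-O(v^2)$ for some $\zeta_1>0$, and $R(1,v)>1$ for small $v$.

By stationarity the rule switches whenever the last three rounds show $100$ on one action. In $(w,0)$, suppose that the outcomes of the better action begin with $j\ge1$ successes followed by two failures. A mistake then occurs after the first success, no later than round $j+2$ or $j+3$ depending on the initial action. These events add at least
$$w(1+g)\sum_{j\ge1}g^{j+2}w^j\varepsilon^2=\varepsilon^2+O(\varepsilon^3)$$
to $R(w,0)$. So $R(w,0)\ge1+g^2\varepsilon^2-O(\varepsilon^3)>1$ for small $\varepsilon$, a contradiction. ■

#### 4.2.2 Beyond the threshold

For $x\in[0,1/2]$ define the symmetric rule $\psi_x$ as follows.

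1. Start with a fair coin toss. After an initial failure follow the lock-in rule.
2. After an initial success keep the initial action until its failures outnumber its successes. If it reaches exactly two successes and two failures before that, drop it at that point with probability $x$. On dropping it, try the other action once. Keep the other action if it succeeds, and return for good if it fails.
3. One exception overrides these instructions. If one action has exactly one success and four failures, while the other has been tried once and failed, choose the latter forever.

**Proposition 10** *Let $\delta\downarrow g$, and put $\eta=\delta^2+\delta-1$ and $q^*=\eta/g$. There is $x=1/4+O(\eta)$ such that*
$$B(q^*)\le R^*\le\sup R_{\psi_x}\le B(q^*)+O(\eta^4).$$
*Moreover $B(q^*)=1+\eta^2/(2g)+O(\eta^3)$.*

**Proof.** The first inequality is Lemma 3. For $\psi_x$ we have
$$e(t)=\delta t\,h(t)^2+2x\delta^4t^2(1-t)^2(1-h(t)).$$
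Up to relabelling, the exception is triggered by three histories:
$$(a0,b1,b0,b0,b0,b0),\quad(b0,a0,b1,b0,b0,b0),\quad(b1,b0,b0,a0,b0,b0).$$
Without the exception, $b$ would be kept forever after each of them. Comparing with the lock-in rule as in (7),
$$N(w,v)=A(w,v)+e(w)M(v)-\frac{1-\delta\varepsilon}{1-\delta}\,e(v)+\frac{3\delta^6}{1-\delta}\Big(w\varepsilon^4(1-v)-v(1-v)^4\varepsilon\Big).\tag{12}$$

*Step 1: at $\delta=g$ we have $R(w,v)<1$ unless $(w,v)=(1,0)$.* The first spell is no longer than that of $\kappa$. So by Lemma 2(ii), $(1-v)\tau(v)\le1$, strictly if $v>0$. This settles the case $w=1$.

Let $0\le v<w<1$. By (3), $h(w)\le2g\varepsilon/(1+\sqrt g)<0.7\varepsilon$. Hence
$$w\big(e(w)+3g^4w\varepsilon^4\big)\le\big(0.49g+g^4+\tfrac3{16}g^4\big)\varepsilon^2<g\varepsilon^2\le1-wA(w,0),$$
where the last inequality follows from (1). Insert this in (12), together with $A(w,v)\le M(v)A(w,0)$, $M(v)\ge1$ and $e(v)/(1-\delta)=M(v)-\tau(v)$. We get
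$$wN(w,v)<\varepsilon(1+gw)\,M(v)+w(1-g\varepsilon)\,\frac1{1-v}.$$
The coefficients $\varepsilon(1+gw)$ and $w(1-g\varepsilon)$ sum to one. Also
$$(1-v/w)M(v)\le1+v\Big(\frac1g-\frac1w\Big),\qquad\frac{1-v/w}{1-v}\le1-\frac{v\varepsilon}{w}.$$
Multiplying by $1-v/w$ therefore gives $R(w,v)<1+v\varepsilon(g\varepsilon+w-1/w)\le1$.

*Step 2: the expansion at $(1,0)$.* Formula (12) is analytic in $(\varepsilon,v,\delta)$ near $(0,0,g)$ and affine in $x$. Using $h(w)=\delta\varepsilon+O(\varepsilon^2)$ and $h(v)=\delta-\delta(1-\delta^2)v+O(v^2)$, we find
$$R=1+\eta(\varepsilon+v)-\alpha_1\varepsilon^2-\beta\varepsilon v-\alpha_2v^2+O\big((\varepsilon+v)^3\big),\tag{13}$$
where, up to terms $O(\eta)$,
$$\alpha_1=g^2-2xg^4,\qquad\alpha_2=g^3+2xg^4,\qquad\beta=g^2+3g^4.$$
At $\delta=g$ and $x=1/4$ we have $\alpha_1=\alpha_2=g/2$ and $\beta>g$.

Put $R_1(q)=R(1-q,0)$ and $R_2(q)=R(1,q)$. By (13),
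$$R_1(q^*)-R_2(q^*)=(q^*)^2\big((4x-1)g^4+O(\eta)\big).$$
So the linear equation $R_1(q^*)=R_2(q^*)$ has a solution $x=1/4+O(\eta)$, which we now fix. Without the exception, $\psi_x$ satisfies (5) with equality, by (12) and the remark after Lemma 3. The exception changes $R_1(q)$ by $O(q^4)$ and does not change $R_2$. Hence
$$R_1(q^*)=R_2(q^*)=B(q^*)+O(\eta^4).$$
Together with (13) this gives the expansion of $B(q^*)$.

*Step 3: the maximum.* Choose a fixed small $u_0>0$. For all $\delta$ close to $g$, on the triangle $\varepsilon+v\le u_0$, the function $R$ is convex along each line $\varepsilon+v=\text{const}$, because $\beta>\alpha_1+\alpha_2$. Likewise $R_i''\le-g/2$ on $[0,u_0]$. Outside the triangle $R<1$ for $\delta$ close to $g$, by Step 1 and compactness.

So the maximum of $R$ is the maximum of $R_1$ or $R_2$ on $[0,u_0]$. Since $R_i'(q^*)=\eta-gq^*+O(\eta^2)=O(\eta^2)$, this maximum is at most $R_i(q^*)+O(\eta^4)$. ■

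The second expansion in Proposition 4 follows from $\eta=\sqrt5(\delta-g)+(\delta-g)^2$. By (5), the prior that mixes $Q(0,1-q^*)$ and $Q(q^*,1)$ in the ratio $1:\chi$ is a worst case prior up to $O(\eta^4)$.

## 5 Conclusion

With two actions, $g$ is the exact limit of finite memory as a means of attaining minimax regret. Up to this discount factor four rounds suffice and nature needs only two decision problems. Beyond it no number of rounds and no finite automaton suffices, and no symmetric two point prior is a worst case prior. The loss from bounded memory is then positive but exponentially small in the number of rounds remembered.

We have not found an exact minimax regret rule for $\delta>g$. Proposition 10 is an asymptotic statement, and away from the threshold we obtain only the bounds $\frac12(1-\delta)B(q)\le V\le U(\delta)$. The exact rate at which automata approach minimax regret is not determined here, and neither is the threshold for more than two actions.
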